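# Asymptotically Sharp Accuracy Limits for an Underactuated Surface Vessel Following a Different Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** This Note determines how closely a surface vessel without a side thruster can follow the position and heading of a leader whose motion is infeasible for it, as happens when the two hulls differ. The vessel has diagonal inertia and diagonal linear damping, and the leader's velocity is bounded together with three derivatives. We study the limit in which the tolerances shrink like $\varepsilon$ and the actuator limits grow like $1/\varepsilon$. In this limit we obtain in closed form the largest side force that the vessel can emulate, both for independent surge and yaw actuators and for two reversible propellers. If the motion recurrently demands more, no input meets the tolerances. If it demands less, a model-based feedback eventually meets them from every initial state and never exceeds the actuator limits. The proof rests on two sharp bilinear inequalities of Landau type. For a leader-follower chain of different hulls, we give a necessary and a sufficient condition, in the same limit, whose leading constants do not depend on the number of vessels.

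## I. Introduction

A surface vessel driven by a surge force and a yaw torque must obey its unactuated sway equation. Global tracking results therefore take the reference from a copy of the vessel itself; see [1], [2], and [3] for bounded inputs. Wang and Loría [4] proceed in the same way for leader-follower formations. They prove uniform global asymptotic stability for identical hulls, under excitation and small-gain conditions on the reference yaw rate. In their simulations the hull parameters are then perturbed by up to 50%, noise is added, and the errors settle near zero. Heterogeneous networks are left for future work. This suggests a question: *when the follower's hull differs from the leader's, how much error is unavoidable, whatever the controller?*

One way around the difficulty is to leave the heading free. Position alone can be tracked to any prescribed accuracy [5], and heterogeneous formations can be defined through offset points [6]. When the heading is prescribed as well, oscillations can replace the missing actuator. Averaging was applied to ships in [7], and oscillatory inputs for approximate tracking by mechanical systems were developed in [8], [9]. The closest result to ours is due to Hamel and Samson [10], who use transverse functions [11] to stabilize practically any position and orientation trajectory of a boat.

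These works show that the error can be made small if large inputs are allowed. They do not determine which errors are attainable with given actuators. Exact asymptotic constants are known for certain driftless motion planning problems [12]. To our knowledge, the corresponding trade-off for a vessel has not been determined.

In this Note we determine it to leading order. Let $\bar\sigma$ be the steady-state peak of the side force that exact tracking would require. Consider the two forces

$$
\frac{m_{11}}{m_{33}}\times\text{position tolerance}\times\text{torque limit},\qquad
\text{heading tolerance}\times\text{thrust limit},
$$

where $m_{11}$ and $m_{33}$ are the surge and yaw inertias. Call the smaller one $X$ and the larger one $Y$. As the tolerances shrink and the limits grow in inverse proportion, the threshold for $\bar\sigma$ is

$$
\Lambda_\infty(X,Y):=X\Big(1-\frac13\sqrt{\frac XY}\Big)
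\quad\text{or}\quad
\Lambda_1(X,Y):=X\Big(1-\frac23\sqrt{\frac{2X}{X+Y}}\Big).\tag{1}
$$

The first formula applies to independent actuators and the second to two reversible propellers. The impossibility statement covers all measurable inputs, including those computed with knowledge of the future. The matching controller requires no persistency of excitation.

Section II formulates the problem and presents the main results. Section III evaluates them for a laboratory vessel, and Section IV concludes. The inequalities behind (1) are proved in the Appendix.

## II. Problem Formulation and Main Results

We treat one follower first and then a chain. The functions in (1) are extended to all $X,Y>0$ by symmetry. They are homogeneous of degree one. Constants implied by $O(\cdot)$ may depend on the problem and design data, but never on $\varepsilon\in(0,1]$ or on the solution.

### A. Trajectory Tracking Within Prescribed Tolerances

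We use the model of [4]. The position is $\rho\in\mathbb R^2$, the heading is $\theta\in\mathbb R$, and the body-frame velocity is $v=[v_x\ v_y\ \omega]^\top$. With $R(\theta)$ the planar rotation matrix,

$$
\dot\rho=R(\theta)[v_x\ v_y]^\top,\qquad \dot\theta=\omega,\tag{2}
$$

$$
\begin{aligned}
m_{11}\dot v_x-m_{22}v_y\omega+d_{11}v_x&=\tau_x,\\
m_{22}\dot v_y+m_{11}v_x\omega+d_{22}v_y&=0,\\
m_{33}\dot\omega+(m_{22}-m_{11})v_xv_y+d_{33}\omega&=\tau_\omega,
\end{aligned}\tag{3}
$$

where all $m_{jj}$ and $d_{jj}$ are positive. The reference $(\rho_d,\theta_d)$ satisfies (2) with a velocity $v_d=[v_{xd}\ v_{yd}\ \omega_d]^\top$. *Throughout, $v_d$ is of class $C^3$ and is bounded together with its first three derivatives.* It need not satisfy (3).

Fix $a,b,F,N>0$ and $p\in\{1,\infty\}$. The inputs are measurable and obey

$$
\big\|(\tau_x/F,\ \tau_\omega/N)\big\|_p\le 1/\varepsilon\qquad\text{for almost all }t\ge0.\tag{4}
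$$

For $p=\infty$ the two inputs are limited independently. The case $p=1$ describes two propellers with thrusts $|T_1|,|T_2|\le F/(2\varepsilon)$, for which $\tau_x=T_1+T_2$ and $\tau_\omega=(N/F)(T_1-T_2)$. The control goal is

$$
|\rho-\rho_d|\le\varepsilon a,\qquad|\theta-\theta_d|\le\varepsilon b\qquad\text{for all sufficiently large }t.\tag{5}
$$

#### 1) Underactuation constraints

Exact tracking would require the side force

$$
\sigma:=m_{22}\dot v_{yd}+m_{11}v_{xd}\omega_d+d_{22}v_{yd}.\tag{6}
$$

We set $\bar\sigma:=\limsup_{t\to\infty}|\sigma(t)|$, $c:=m_{11}/m_{22}$ and $d:=d_{22}/m_{22}$. If the reference is the motion of a leader whose hull has ratios $c_0$ and $d_0$, then

$$
\sigma=m_{22}\big[(c-c_0)v_{xd}\omega_d+(d-d_0)v_{yd}\big].\tag{7}
$$

Define the errors $z=[z_x\ z_y]^\top:=R(\theta_d)^\top(\rho-\rho_d)$, $e_\theta:=\theta-\theta_d$ and $\eta:=v_y-v_{yd}$. With $S:=R(\pi/2)$, they satisfy

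$$
\begin{aligned}
\dot z&=-\omega_dSz+R(e_\theta)[v_x\ v_y]^\top-[v_{xd}\ v_{yd}]^\top,\\
\dot e_\theta&=\omega-\omega_d,\\
\dot\eta&=-d\eta-c\,(v_x\omega-v_{xd}\omega_d+\sigma/m_{11}).
\end{aligned}\tag{8}
$$

We first show that a vessel which meets (5) must produce $\sigma$ by correlating its surge and yaw errors. For $T:=\varepsilon^{1/4}$, let

$$
\langle h\rangle(t):=\frac1{T^2}\int_{-T}^{T}(T-|s|)\,h(t+s)\,{\rm d}s .
$$

This is an average of the means of $h$ over intervals of length $T$. Integration by parts gives $\langle\dot h\rangle=O(\sup|h|/T)$ and $\langle\ddot h\rangle=O(\sup|h|/T^2)$. We also use Landau's inequality [13]: on a half-line, $\sup|\dot h|\le2(\sup|h|\,\sup|\ddot h|)^{1/2}$.

**Proposition 1 (Sway balance).** *For sufficiently small $\varepsilon$, every solution of (2)–(3) that satisfies (4)–(5) obeys, for almost all sufficiently large $t$,*

$$
v=O(1),\qquad \ddot z_x=\frac{\tau_x}{m_{11}}+O(1),\qquad \ddot e_\theta=\frac{\tau_\omega}{m_{33}}+O(1),\tag{9}
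$$

$$
\sigma=-m_{11}\langle\dot z_x\dot e_\theta\rangle+O(\sqrt\varepsilon).\tag{10}
$$

*Proof.* The derivative of the kinetic energy is $v_x\tau_x+\omega\tau_\omega-d_{11}v_x^2-d_{22}v_y^2-d_{33}\omega^2$. Hence $W:=\limsup_{t\to\infty}|v|$ is finite.

For large $t$, the function $(\rho-\rho_d,e_\theta)$ is $O(\varepsilon)$ and its second derivative is $O(\varepsilon^{-1}+W^2)$. Landau's inequality yields

$$
W\le\sup|v_d|+C_1(1+\varepsilon W^2)^{1/2}
$$

for a constant $C_1$. If $C_1\sqrt\varepsilon\le1/2$, then $W\le2\sup|v_d|+2C_1$. Thus $v$ and $\dot v_y$ are $O(1)$, and differentiating (8) gives (9).

Next, (8) gives $\dot z_x=v_x-v_{xd}+O(\varepsilon)$ and $\dot z_y=\eta+O(\varepsilon)$. Consequently, $\langle\eta\rangle=O(\varepsilon/T)$, $\langle\dot\eta\rangle=O(\varepsilon/T^2)$, and

$$
v_x\omega-v_{xd}\omega_d=\dot z_x\dot e_\theta+\frac{\rm d}{{\rm d}t}(v_{xd}e_\theta+\omega_dz_x)+O(\varepsilon).
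$$

Since $\ddot\sigma$ is bounded and the weight is even, $\langle\sigma\rangle=\sigma+O(T^2)$. Averaging the last equation of (8) proves (10). ∎

#### 2) The largest correlation

By (9) and (10), we need the largest mean product of two velocities when the corresponding displacements and accelerations are bounded. The next statement provides it and is proved in the Appendix.

**Proposition 2 (Bilinear Landau inequalities).** *Let $X,Y>0$ and $p\in\{1,\infty\}$. Let $f,g:[s_0,\infty)\to\mathbb R$ have Lipschitz derivatives and satisfy*

$$
|f|\le X,\qquad|g|\le Y,\qquad\|(f'',g'')\|_p\le1\ \text{ a.e.}\tag{11}
$$

*Then, for every compact interval $I\subset[s_0+2\sqrt{X+Y},\infty)$,*

$$
\Big|\int_If'g'\Big|\le\Lambda_p(X,Y)\,|I|+8(X+Y)^{3/2}.\tag{12}
$$

*Moreover, there are odd functions $f,g$ on $\mathbb R$, with a common period, that satisfy (11) and for which $f'g'$ has mean $\Lambda_p(X,Y)$.*

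**Remark 1.** For $f=g$ this is a classical extremal problem, solved by Euler splines; see [14]. Our decomposition into level sets is in the spirit of Korneichuk's $\Sigma$-rearrangement [15]. We are not aware of an earlier statement of the constants (1) for $X\ne Y$.

#### 3) Control design

We now make the vessel perform a prescribed oscillation. By a *waveform* we mean a finite sum of products $\alpha(t)\varphi(s)$. Each $\alpha$ is of class $C^2$ and bounded together with two derivatives, and each $\varphi$ is smooth, odd and periodic, with a common period. A prime denotes $\partial/\partial s$, and $\mathcal M$ denotes the mean over a period.

Suppose that waveforms $\varphi_x,\varphi_\theta,\varphi_c$ and constants $t_\sigma\ge0$, $r<1$ are given such that, for all $t\ge t_\sigma$:

- **(C1)** $\mathcal M[\varphi_x'\varphi_\theta']=-\sigma(t)/m_{11}$ and $\mathcal M[\varphi_c'\varphi_\theta']=1$;
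- **(C2)** $\|(m_{11}\varphi_x''/F,\ m_{33}\varphi_\theta''/N)\|_p\le r$ for all $s$.

The pair $(\varphi_x,\varphi_\theta)$ supplies the side force, and $\varphi_c$ serves for corrections.

Let $\delta>0$. Let $\operatorname{sat}$ be a smooth $1$-Lipschitz function that is bounded by $3\delta$ and equals the identity on $[-2\delta,2\delta]$. Define

$$
Z:=z+\begin{bmatrix}0\\ \eta/d\end{bmatrix},\qquad
\gamma(Z)=\begin{bmatrix}\gamma_x\\ \gamma_y\end{bmatrix}:=\frac{\delta Z}{\sqrt{1+|Z|^2}},
$$

$$
\xi:=-\gamma_x+\frac{\omega_d}{d}\operatorname{sat}(\eta),\qquad
\mu:=\frac dc\gamma_y-\omega_d\xi .
$$

The shift by $\eta/d$ is borrowed from [16], and the use of small saturations from [17]. Both $\xi$ and $\mu$ are bounded by a multiple of $\delta$, so we may fix $\delta$ such that

$$
r+\frac{m_{11}}F\sup|\mu\varphi_c''|<1.\tag{13}
$$

With all waveforms evaluated at $(t,s)=(t,t/\varepsilon)$, the virtual controls are

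$$
\begin{aligned}
v_x^*&:=v_{xd}+\xi+\varphi_x'+\mu\varphi_c',\\
\omega^*&:=\omega_d+\varphi_\theta'+\varepsilon\partial_t\varphi_\theta-\tanh(e_\theta-\varepsilon\varphi_\theta).
\end{aligned}\tag{14}
$$

At the kinetics level, with $\tilde v_x:=v_x-v_x^*$ and $\tilde\omega:=\omega-\omega^*$, we take

$$
\begin{aligned}
\tau_x&=m_{11}(\dot v_x^*-\tilde v_x)-m_{22}v_y\omega+d_{11}v_x,\\
\tau_\omega&=m_{33}(\dot\omega^*-\tilde\omega)+(m_{22}-m_{11})v_xv_y+d_{33}\omega .
\end{aligned}\tag{15}
$$

The derivatives of (14) are computed from (8), which contains no input. Hence (15) is a time-varying state feedback.

To accommodate large initial velocities, the inputs are held at zero until the first instant $t_0\ge t_\sigma$ at which $|v|\le1$, and (15) is applied from then on. Such an instant exists because the unforced kinetic energy decays exponentially.

**Proposition 3 (Waveform tracking).** *Assume (C1), (C2) and (13). For sufficiently small $\varepsilon$, every closed-loop solution is forward complete, satisfies (4), and obeys, for all sufficiently large $t$,*

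$$
z=\varepsilon\begin{bmatrix}\varphi_x(t,t/\varepsilon)\\0\end{bmatrix}+O(\varepsilon^2),\qquad
e_\theta=\varepsilon\varphi_\theta(t,t/\varepsilon)+O(\varepsilon^2).\tag{16}
$$

*Proof.* We establish in turn the input bounds, a reduced system, and estimates of first and second order.

**Item 1) Input bounds.** For $t\ge t_0$ we have $\dot{\tilde v}_x=-\tilde v_x$ and $\dot{\tilde\omega}=-\tilde\omega$. The virtual controls are $O(1)$ and $|v(t_0)|\le1$, so $v_x$ and $\omega$ are $O(1)$. By (3), so is $v_y$. In particular, solutions are forward complete.

Now $\dot Z=O(1+|Z|)$, while the Jacobian of $\gamma$ has norm at most $\delta(1+|Z|^2)^{-1/2}$. Hence $\dot\xi$ and $\dot\mu$ are $O(1)$, however large the position error is. It follows that

$$
\varepsilon\tau_x=m_{11}(\varphi_x''+\mu\varphi_c'')+O(\varepsilon),\qquad
\varepsilon\tau_\omega=m_{33}\varphi_\theta''+O(\varepsilon).
$$

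For small $\varepsilon$, (C2) and (13) give (4).

**Item 2) Reduced system.** The variable $\vartheta:=e_\theta-\varepsilon\varphi_\theta$ satisfies $\dot\vartheta=-\tanh\vartheta+\tilde\omega$, so it tends to zero. Eventually $|\vartheta|,|\tilde v_x|,|\tilde\omega|\le\varepsilon^2$. This proves the second relation in (16) and gives $R(e_\theta)=I+\varepsilon\varphi_\theta S+O(\varepsilon^2)$.

Substituting (14) into (8), we find that $\zeta:=(z,\eta)$ satisfies

$$
\dot\zeta=\Phi_0(t,\zeta)+\Phi_1(t,\zeta,t/\varepsilon)+\varepsilon\Phi_2(t,\zeta,t/\varepsilon)+O(\varepsilon^2),\tag{17}
$$

where

$$
\Phi_0=\begin{bmatrix}-\omega_dSz+[\xi\ \ \eta]^\top\\ -d(\eta+\gamma_y)\end{bmatrix},\qquad
\Phi_2=\begin{bmatrix}\varphi_\theta S\,[v_x^*\ \ v_{yd}+\eta]^\top\\ -c\,v_x^*\,\partial_t\varphi_\theta\end{bmatrix},
$$

$$
\Phi_1=\begin{bmatrix}[\varphi_x'+\mu\varphi_c'\ \ \ 0]^\top\\
-c\big(v_x^*\varphi_\theta'+\omega_d(\varphi_x'+\mu\varphi_c')+\sigma/m_{11}-\mu\big)\end{bmatrix}.
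$$

As a function of $s$, $\Phi_1$ is even and, by (C1), has zero mean. The function $\Phi_2$ is odd in $s$. The field $\Phi_0$ is globally Lipschitz in $\zeta$, uniformly in $t$. In the linear coordinates $(Z,\eta)$, the system $\dot\zeta=\Phi_0$ reads

$$
\dot Z=-\omega_dSZ-\gamma(Z)+\frac{\omega_d}d\begin{bmatrix}\operatorname{sat}(\eta)-\eta\\0\end{bmatrix},\qquad
\dot\eta=-d\big(\eta+\gamma_y(Z)\big).\tag{18}
$$

**Item 3) First-order estimate.** Let $w(t,\zeta,s):=\int_0^s\Phi_1(t,\zeta,u)\,{\rm d}u$. This function is odd and periodic in $s$. It depends on $\zeta$ only through $\xi$ and $\mu$, and does so affinely. By Item 1, $\hat\zeta:=\zeta-\varepsilon w(t,\zeta,t/\varepsilon)$ therefore satisfies $\dot{\hat\zeta}=\Phi_0(t,\hat\zeta)+O(\varepsilon)$.

Let $(\hat Z,\hat\eta)$ be the coordinates of $\hat\zeta$ as in (18). Since $|\gamma|<\delta$, eventually $|\hat\eta|\le2\delta$ if $\varepsilon$ is small. From then on,

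$$
\frac{\rm d}{{\rm d}t}|\hat Z|\le-\frac{\delta|\hat Z|}{\sqrt{1+|\hat Z|^2}}+O(\varepsilon)\qquad\text{whenever }\hat Z\ne0.
$$

Thus $\hat Z$, then $\hat\eta$, and hence $\zeta$ are eventually $O(\varepsilon)$.

**Item 4) Second-order estimate.** Let $A_0(t)$ and $A_1(t,s)$ be the Jacobians of $\Phi_0$ and $\Phi_1$ at $\zeta=0$. The matrix $A_1$ is even in $s$ and has zero mean. Put $w_0(t,s):=w(t,0,s)$ and $\zeta_1:=\zeta-\varepsilon w_0(t,t/\varepsilon)$. Since $\zeta=O(\varepsilon)$ and $\Phi_0(t,0)=0$, expanding (17) gives

$$
\dot\zeta_1=(A_0+A_1)\zeta_1+\varepsilon\Psi+O(\varepsilon^2),\qquad
\Psi:=(A_0+A_1)w_0+\Phi_2(t,0,s)-\partial_tw_0 .
$$

Every term of $\Psi$ is odd in $s$, so $\Psi$ has zero mean. Therefore $B_1:=\int_0^sA_1$ and $B_2:=\int_0^s\Psi$ are periodic in $s$. They are bounded, together with their partial derivatives in $t$.

Since $\zeta_1$ and $\dot\zeta_1$ are $O(\varepsilon)$, the variable $\zeta_2:=\zeta_1-\varepsilon B_1\zeta_1-\varepsilon^2B_2$ satisfies

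$$
\dot\zeta_2=A_0(t)\zeta_2+O(\varepsilon^2).
$$

By (18), the linear part is the cascade $\dot Z=-\omega_dSZ-\delta Z$, $\dot\eta=-d(\eta+\delta Z_y)$. It is uniformly exponentially stable because $S$ is skew-symmetric. Hence $\zeta_2$ and $\zeta_1$ are eventually $O(\varepsilon^2)$. The $z$-component of $w_0$ is $[\varphi_x\ \ 0]^\top$, which proves (16). ∎

The three propositions combine into our first main result. Define

$$
\Gamma_p:=\Lambda_p\Big(\frac{m_{11}}{m_{33}}\,aN,\ bF\Big).\tag{19}
$$

The arguments are the two forces of the Introduction, since $\varepsilon$ cancels in each product of a tolerance and a limit.

**Proposition 4 (Trajectory tracking).** *Consider the vessel (2)–(3) and a reference whose velocity is of class $C^3$ and bounded together with three derivatives. Fix $a,b,F,N>0$ and $p\in\{1,\infty\}$.*

1. *There exist $C,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and some solution satisfies (4)–(5), then $\bar\sigma\le\Gamma_p+C\sqrt\varepsilon$. In particular, if $\bar\sigma>\Gamma_p$ and $\varepsilon$ is small, then no input satisfying (4) achieves (5) from any initial state.*
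2. *If $\bar\sigma<\Gamma_p$, then there are waveforms for which, for all sufficiently small $\varepsilon$, the controller of Proposition 3 satisfies (4) and achieves (5) from every initial state.*

*Proof.* Let $X:=m_{11}a/F$ and $Y:=m_{33}b/N$. By homogeneity, $\Gamma_p=(FN/m_{33})\Lambda_p(X,Y)$.

1) By (5) and (9), there is $\lambda=1+O(\varepsilon)$, with $\lambda\ge1$, such that

$$
f(s):=\frac{m_{11}z_x(\varepsilon s)}{\lambda\varepsilon F},\qquad
g(s):=\frac{m_{33}e_\theta(\varepsilon s)}{\lambda\varepsilon N}
$$

satisfy (11) on a half-line. Applying (12) on intervals of length $T/\varepsilon$, we obtain for large $t$

$$
m_{11}|\langle\dot z_x\dot e_\theta\rangle|\le\lambda^2\frac{FN}{m_{33}}\big(\Lambda_p(X,Y)+O(\varepsilon/T)\big)=\Gamma_p+O(\varepsilon^{3/4}).
$$

The claim follows from (10).

2) Take the periodic pair of Proposition 2 and convolve it with a smooth, even, nonnegative kernel of unit mass. This preserves oddness, periodicity and (11). Multiply the result by $r\in(0,1)$ and call it $(f,g)$. If the kernel is narrow and $r$ is close to one, then

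$$
\kappa:=\frac{FN}{m_{33}}\mathcal M[f'g']>\bar\sigma .
$$

Choose $t_\sigma$ such that $|\sigma|\le\kappa$ on $[t_\sigma,\infty)$, and set

$$
\varphi_\theta:=\frac N{m_{33}}g,\qquad\varphi_c:=\frac F\kappa f,\qquad\varphi_x:=-\frac{\sigma(t)}{m_{11}}\varphi_c .
$$

Then (C1) and (C2) hold, and $|\varphi_x|\le ra$, $|\varphi_\theta|\le rb$ for $t\ge t_\sigma$. For small $\varepsilon$, (16) implies (5). ∎

**Remark 2.** Since $\Lambda_p(X,Y)<\min\{X,Y\}$, each of the two forces in (19) must exceed $\bar\sigma$ in the limit. These two bounds are only the asymptotes of the trade-off and cannot be approached together. When the two forces are equal, each must reach $\frac32\bar\sigma$ with independent actuators and $3\bar\sigma$ with two propellers.

**Remark 3.** If the errors converge to zero under a bounded input, then (4)–(5) hold for every $a,b$ and all small $\varepsilon$. Hence $\bar\sigma=0$. Whenever the mismatch (7) persists, some residual error is therefore unavoidable.

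### B. Formation Tracking Control

Consider now $n$ vessels of the form (2)–(3), each with its own parameters and its own limits $F_i,N_i$ in (4). As in [4], vessel $i$ follows vessel $i-1$ at a constant offset $l_i\in\mathbb R^2$, and vessel $0$ is the reference. The tolerances are imposed on the links: for all $i\le n$ and all sufficiently large $t$,

$$
|\rho_i-\rho_{i-1}-l_i|\le\varepsilon a,\qquad|\theta_i-\theta_{i-1}|\le\varepsilon b.\tag{20}
$$

Let $z_i$ and $e_{\theta i}$ be the errors of vessel $i$ with respect to the translated reference $(\rho_d+l_1+\dots+l_i,\theta_d)$, with $z_0=0$ and $e_{\theta0}=0$. The left-hand sides of (20) equal $|z_i-z_{i-1}|$ and $|e_{\theta i}-e_{\theta(i-1)}|$. Let $\sigma_i$ be the force (6) for the $i$th hull, and define

$$
\hat\sigma_i:=\frac{\sigma_i}{m_{11,i}},\qquad\hat\sigma_0:=0,\qquad
\Delta:=\max_{i\le n}\ \limsup_{t\to\infty}|\hat\sigma_i-\hat\sigma_{i-1}|.
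$$

We also write $\alpha_i:=F_i/m_{11,i}$ and $\beta_i:=N_i/m_{33,i}$.

Applying Proposition 4 to each vessel separately bounds the link errors in terms of $\hat\sigma_i$, which may be as large as $i\Delta$. Our second main result shows that, to leading order, only the mismatch between neighbors matters.

**Proposition 5 (Formation tracking).** *Let the reference be as in Proposition 4, and let $p\in\{1,\infty\}$.*

1. *There exist $C,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and some solution satisfies the input limits and (20), then*
$$
\Delta\le a\max_i\beta_i+b\max_i\alpha_i+C\sqrt\varepsilon .
$$
2. *If $100\,\Delta<\min\{a\min_i\beta_i,\ b\min_i\alpha_i\}$, then there are waveforms for which, for all sufficiently small $\varepsilon$, the controllers of Proposition 3 respect the input limits and achieve (20) from every initial state.*

*The constant $C$ and the admissible range of $\varepsilon$ may depend on $n$.*

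*Proof.* 1) Vessel $i$ satisfies (5) with $(ia,ib)$ in place of $(a,b)$, so Proposition 1 applies to it. Let $E_x:=z_{xi}-z_{x(i-1)}$ and $E_\theta:=e_{\theta i}-e_{\theta(i-1)}$. Then

$$
\dot z_{xi}\dot e_{\theta i}-\dot z_{x(i-1)}\dot e_{\theta(i-1)}
=\frac{\rm d}{{\rm d}t}\big(E_x\dot e_{\theta i}+E_\theta\dot z_{x(i-1)}\big)-E_x\ddot e_{\theta i}-E_\theta\ddot z_{x(i-1)} .
$$

The first term on the right has average $O(\varepsilon/T)$. By (9) and (20), the other two are together bounded by $a\max_i\beta_i+b\max_i\alpha_i+O(\varepsilon)$. The claim follows from (10).

2) We construct waveforms that produce any mean $u\in\mathbb R$ and depend on $u$ in a Lipschitz manner. Larger means are assigned to lower frequencies.

Let $u_j:=4^j/100$ for $j\ge0$, and define smooth even functions $\chi_j$ as follows. On $[0,u_0]$, $\chi_0=1$ and the others vanish. On $[u_j,u_{j+1}]$, $\chi_j=\cos\vartheta_j$, $\chi_{j+1}=\sin\vartheta_j$, and the others vanish. Here $\vartheta_j$ rises smoothly from $0$ to $\pi/2$, is constant near the endpoints, and has slope at most $1/u_j$. This is possible because the interval has length $3u_j$. Set

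$$
f(u,s):=10u\sum_j\chi_j(u)\sin\frac s{2^j},\qquad
g(u,s):=\frac15\sum_j4^j\chi_j(u)\sin\frac s{2^j}+\frac{\sin2s}{80}.
$$

Since $\sum_j\chi_j^2=1$, we have $\mathcal M[f'g']=u$. For $u_j\le|u|\le4u_j$, only the indices $j$ and $j+1$ contribute. Therefore

$$
|f''|\le\tfrac12,\qquad|g''|\le\tfrac9{20},\qquad|\partial_uf|\le100,\qquad|\partial_ug|\le100,
$$

and the same bounds hold for $|u|\le u_0$.

All these properties survive the rescaling $(f,g)\mapsto\lambda^2(f,g)(u/\lambda^2,s/\lambda)$ with $\lambda>0$. After it, $f(0,\cdot)=0$ and $|g(0,\cdot)|\le\lambda^2$. With $\alpha:=\min_i\alpha_i$ and $\beta:=\min_i\beta_i$, assign to vessel $i$ the waveforms

$$
\varphi_{xi}:=\alpha f\Big(-\frac{\hat\sigma_i(t)}{\alpha\beta},s\Big),\qquad
\varphi_{\theta i}:=\beta g\Big(-\frac{\hat\sigma_i(t)}{\alpha\beta},s\Big).
$$

Only finitely many frequencies occur, because $\hat\sigma_i$ is bounded. Condition (C1) holds with $\varphi_c$ a constant multiple of $\sin(2s/\lambda)$. Condition (C2) holds with $r=19/20$.

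By (16), the upper limits of the link errors in position and heading are at most

$$
\varepsilon\,\frac{100\Delta}\beta+O(\varepsilon^2)\qquad\text{and}\qquad
\varepsilon\Big(\frac{100\Delta}\alpha+\beta\lambda^2\Big)+O(\varepsilon^2).
$$

Taking first $\lambda$ and then $\varepsilon$ small gives (20). ∎

**Remark 4.** No absolute position is needed. Vessel $i$ recovers $(z_i,e_{\theta i})$ from its measured link error and the errors transmitted by its predecessor. The predecessor also relays $v_d$, its derivatives, and a common clock.

## III. Numerical Illustration

We evaluate the threshold $\Gamma_p=\bar\sigma$ for the laboratory vessel of [4], which has $m_{11}=1.012$, $m_{33}=0.354$ and $d_{22}=18.99$ in SI units. The leader makes a steady turn with $v_{xd}=0.5$ m/s and $\omega_d=0.3$ rad/s. The follower differs only in having 50% more sway damping, so (7) gives $\bar\sigma=0.0759$ N. We assume a thrust limit of 20 N and a torque limit of 2 N·m.

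The table lists pairs of position and heading tolerances on the threshold. They are leading-order values computed from (19), not simulation results.

| First argument of (19) divided by the second | Independent actuators | Two propellers |
|---|---|---|
| 1/4 | 15.9 mm, 1.04° | 23.0 mm, 1.50° |
| 1 | 19.9 mm, 0.33° | 39.8 mm, 0.65° |
| 4 | 63.7 mm, 0.26° | 91.8 mm, 0.38° |

The asymptotes of Remark 2 are 13.3 mm and 0.22°. In the balanced case, drawing thrust and torque from the same two propellers doubles both errors.

## IV. Conclusion

For small tolerances and correspondingly large inputs, the ability of a vessel to follow a different hull is decided by comparing the missing side force with an explicit function of the tolerances and actuator limits. Only the case of equality is left undecided. For a chain, the link errors are governed to leading order by the mismatch between neighbors, although the constants in Proposition 5 are not claimed to be optimal.

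The impossibility statements apply to every controller. The matching feedback uses the follower's model, reversible thrust, and oscillations at a frequency of order $1/\varepsilon$. The corresponding threshold under actuator rate limits remains open.

## Appendix: Proof of Proposition 2

Let $\psi\ge0$ be $1$-Lipschitz on $\mathbb R$ with compact support. For $\lambda\ge0$, let $\mathcal J(\lambda)$ be the set of connected components of $\{\psi>\lambda\}$. For $J\in\mathcal J(\lambda)$, write

$$
\ell_J:=|J|,\qquad A_J:=\int_J(\psi-\lambda),\qquad h_J:=2\sqrt{A_J}.
$$

Since $\psi=\lambda$ at the endpoints of $J$, we have $A_J\le\ell_J^2/4$. That is, $0<h_J\le\ell_J$.

**Lemma 1.** *Let $\varpi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and let $k(h):=\frac12\int_0^1\varpi(hu)\,{\rm d}u$. If $h_J\le H$ for all $J\in\mathcal J(0)$, then*

$$
\int_0^\infty\sum_{J\in\mathcal J(\lambda)}\varpi(h_J)\,{\rm d}\lambda\le k(H)\,|\{\psi>0\}|.\tag{21}
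$$

*If $\varpi$ is also concave and of class $C^1$, then (21) holds with $\varpi(\ell_J)$ in place of $\varpi(h_J)$.*

*Proof.* The function $k$ is nondecreasing and of class $C^1$ on $(0,\infty)$, and $2k(h)+2hk'(h)=\varpi(h)$. Let

$$
Q(\lambda):=\sum_{J\in\mathcal J(\lambda)}\ell_Jk(h_J).
$$

Fix $J\in\mathcal J(\lambda)$ and $\nu>0$. The components of $\{\psi>\lambda+\nu\}$ inside $J$ have total length at most $(\ell_J-2\nu)_+$. Each has area at most $A_J(\nu):=\int_J(\psi-\lambda-\nu)_+$. Hence

$$
Q(\lambda+\nu)\le\sum_{J\in\mathcal J(\lambda)}(\ell_J-2\nu)_+\,k\big(2\sqrt{A_J(\nu)}\big).
$$

Each term is at most the corresponding term of $Q(\lambda)$, so $Q$ is nonincreasing. The right derivative of $A_J(\nu)$ at zero is $-\ell_J$. Fatou's lemma therefore gives, for almost every $\lambda$,

$$
-Q'(\lambda)\ge\sum_J\Big[2k(h_J)+\frac{2\ell_J^2}{h_J}k'(h_J)\Big]
=\sum_J\Big[\varpi(h_J)+2k'(h_J)\frac{\ell_J^2-h_J^2}{h_J}\Big].
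$$

Each bracket is at least $\varpi(h_J)$. Since $\int_0^\infty(-Q')\le Q(0)\le k(H)|\{\psi>0\}|$, inequality (21) follows.

If $\varpi$ is concave and $C^1$, then $k'(h)=\frac12\int_0^1u\,\varpi'(hu)\,{\rm d}u\ge\varpi'(h)/4$. For $\ell\ge h$ we obtain

$$
2k'(h)\frac{\ell^2-h^2}h\ge\varpi'(h)(\ell-h)\ge\varpi(\ell)-\varpi(h).
$$

Each bracket is then at least $\varpi(\ell_J)$. ∎

*Proof of Proposition 2.* By symmetry, assume $X\le Y$. Since $g$ may be replaced by $-g$, it suffices to bound $\int_If'g'$ from above.

Let $P:=g$ if $p=\infty$, and $P:=f+g$ if $p=1$. In both cases $|P''|\le1$. Define

$$
\psi_\pm:=\min\{(\pm P')_+,\ \operatorname{dist}(\cdot,\mathbb R\setminus I)\}
$$

on $I$, and $\psi_\pm:=0$ elsewhere. These functions are $1$-Lipschitz and are positive on disjoint subsets of $I$. The function $P$ is monotone on each component of $\{\psi_\pm>0\}$, so the area of such a component is at most $2\sup|P|$. Thus Lemma 1 applies to $\psi_\pm$, with $H=\sqrt{8Y}$ if $p=\infty$ and $H=\sqrt{8(X+Y)}$ if $p=1$.

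Landau's inequality gives $|f'|\le2\sqrt X$ and $|P'|\le2\sqrt{X+Y}$. Moreover, $\int_I|P'-\psi_++\psi_-|\le\sup|P'|^2$. Therefore

$$
\int_If'P'\le\int f'\psi_++\int(-f')\psi_-+8(X+Y)^{3/2}.\tag{22}
$$

Below we estimate the term with $\psi:=\psi_+$. The term with $\psi_-$ is treated in the same way, with $-f$ in place of $f$.

**Item 1) The case $p=\infty$.** For $s\in I$, Taylor's formula gives $X\ge\pm f(s)\pm f'(s)u-u^2/2$. The choice $u=\pm f'(s)$ keeps $s+u$ in the domain and yields $f'^2\le2(X-|f|)$ on $I$.

The time needed for $f$ to change by an amount $D$ is thus at least the integral of $(2(X-|y|))^{-1/2}$ over an interval of length $D$. This integral is smallest for the centered interval, where it equals $\sqrt{8X}\,\big(1-\sqrt{1-D/(2X)}\big)$. Hence

$$
\Big|\int_Jf'\Big|\le\varpi(\ell_J),\qquad
\varpi(\ell):=2X\Big[1-\Big(1-\frac\ell{\sqrt{8X}}\Big)_+^2\Big].
$$

This $\varpi$ is nondecreasing, concave and $C^1$, and $k(\sqrt{8Y})=\Lambda_\infty(X,Y)$. By Fubini's theorem and Lemma 1,

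$$
\int f'\psi=\int_0^\infty\sum_{J\in\mathcal J(\lambda)}\Big(\int_Jf'\Big){\rm d}\lambda\le\Lambda_\infty(X,Y)\,|\{\psi>0\}|.
$$

Together with (22), this proves (12).

**Item 2) The case $p=1$.** Now $f'g'=f'P'-f'^2$. By (22), it suffices to prove

$$
\int_{\{\psi>0\}}(f'\psi-f'^2)\le\Lambda_1(X,Y)\,|\{\psi>0\}|.\tag{23}
$$

Call $J\in\mathcal J(\lambda)$ *small* if $A_J\le4X$, and *large* otherwise. For fixed $s$, the area of the component containing $s$ decreases as $\lambda$ increases. The levels at which that component is small therefore form an interval, possibly empty, with upper endpoint $\psi(s)$. Let $\psi_0(s)$ be its length. Then $\psi_0(s)^2$ is twice the integral of $\psi(s)-\lambda$ over this interval, so

$$
\int\psi_0^2=2\int_0^\infty\sum_{J\text{ small}}A_J\,{\rm d}\lambda .
$$

On a large component we use $\int_Jf'\le2X$. Since also $f'\psi_0-f'^2\le\psi_0^2/4$,

$$
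\begin{aligned}
\int_{\{\psi>0\}}(f'\psi-f'^2)
&=\int_0^\infty\sum_{J\text{ large}}\Big(\int_Jf'\Big){\rm d}\lambda+\int_{\{\psi>0\}}(f'\psi_0-f'^2)\\
&\le\int_0^\infty\sum_{J\in\mathcal J(\lambda)}\min\{2X,\ h_J^2/8\}\,{\rm d}\lambda .
\end{aligned}
$$

Apply Lemma 1 with $\varpi(h):=\min\{2X,h^2/8\}$. Since $H=\sqrt{8(X+Y)}\ge4\sqrt X$,

$$
k(H)=X-\frac{8X^{3/2}}{3H}=\Lambda_1(X,Y),
$$

which proves (23).

**Item 3) Extremal functions.** Let $f(0)=g(0)=0$. For $|s|\le L$, define

$$
\begin{aligned}
p=\infty:&\quad L=\sqrt{2Y},&&f'=(\sqrt{2X}-|s|)_+,&&g'=L-|s|;\\
p=1:&\quad L=\sqrt{2(X+Y)},&&f'=\tfrac12(2\sqrt X-|s|)_+,&&g'=L-|s|-f'.
\end{aligned}
$$

In both cases $f$ and $g$ are odd and nondecreasing on $[-L,L]$, with $f(L)=X$, $g(L)=Y$ and $f'(L)=g'(L)=0$. Extend them by $(f,g)(s+2L)=-(f,g)(s)$. The extensions are odd and $4L$-periodic, have Lipschitz derivatives, and satisfy (11). The mean of $f'g'$ is

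$$
\frac1L\int_0^Lf'g'=
\begin{cases}X\big(1-\sqrt{2X}/(3L)\big),&p=\infty,\\[2pt] X\big(1-4\sqrt X/(3L)\big),&p=1,\end{cases}
$$

which equals $\Lambda_p(X,Y)$. ∎
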